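\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Dimension-free noise injection:\\ the optimal price of robustness through randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian noise of standard deviation $\sigma$ makes any model on $\R^d$ robust in R\'enyi divergence, but it moves the input by $\sigma\sqrt d$. We determine how much of this damage is necessary. For a model with $K$ possible outputs, the answer is of order $\sigma\sqrt{\min(d,\log K)}$. First, every model, deterministic or not, admits an input-dependent noise of mean squared norm at most $2\sigma^2\log K$ that gives the same symmetrized Kullback--Leibler certificate as Gaussian noise. Second, for deterministic models we reach the same rate at every fixed R\'enyi order, by passing Gaussian noise through scores linearized at self-consistent points. The defended model then inherits the adversarial risk of the original one, for every data distribution and every bounded loss. As a consequence, selection among $K$ arbitrary Euclidean Lipschitz scores has error $O(\sqrt{\log K})$, where the exponential mechanism gives $\log K$. We prove matching lower bounds, and a lossless extension theorem for mappings that are robust only on the data.
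\end{abstract}

\section{Introduction}

A randomized defense answers each input with a random prediction. Pinot et al.~\cite{pinot} call such a probabilistic mapping $\M$ robust when nearby inputs produce output laws that are close in R\'enyi divergence. They show that exponential-family noise has this effect. In particular, adding $\mathcal N(0,\sigma^2I)$ to the input of any model gives
\begin{equation}\label{eq:gauss}
d_{R,\lambda}(\M(x),\M(x'))\le\frac{\lambda\norm{x-x'}^2}{2\sigma^2}.
\end{equation}
They also bound the gap between the risk of a robust mapping and its risk under attack. That bound compares the noisy model with itself. It does not say how much the noise has damaged the original model, and the best choice of noise is left open.

The damage can be large. Gaussian noise has norm about $\sigma\sqrt d$, so it can erase a decision region whose radius is far larger than the certified one. We measure the damage by a radius $r$: the defended model should do as well at $x$ as the original model does at the worst point within distance $r$ of $x$. The $K$ possible outputs may be classes, but also ranked lists, bounding boxes or sentences. We address three questions.

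\begin{itemize}
\item[\textbf{Q1:}] How large must the noise be to deliver the certificate of Gaussian noise?
\end{itemize}
\noindent\textbf{A1:} For the Kullback--Leibler divergence, its size is governed by the information in the output, whatever the input dimension. Every model admits an input-dependent noise with $r=O(\sigma\sqrt{\log K})$ (Theorem~\ref{thm:kl}). This gives a converse to the risk bound of~\cite{pinot}: any defense with a small adversarial risk, however it was obtained, is matched by a mapping that is robust in their sense.

\begin{itemize}
\item[\textbf{Q2:}] Can the same be done for R\'enyi divergences of higher order?
\end{itemize}
\noindent\textbf{A2:} Yes, for every deterministic model and every fixed order (Theorems~\ref{thm:renyi} and~\ref{thm:faithful}). This is our main result. It rests on a new mechanism, \emph{centroid noise injection}. Its certificate depends on the curvature of the scores, but not on their Lipschitz constant, their number or the dimension.

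\begin{itemize}
\item[\textbf{Q3:}] Can any other randomization do better?
\end{itemize}
\noindent\textbf{A3:} No. The rate $\sqrt{\min(d,\log K)}$ is necessary even for total variation robustness at one radius. Our hypotheses are needed too. Against $\ell_\infty$ attacks the rate becomes $\log K$. For randomized models at any order $\lambda>1$, it is at least a power of $K$ (Theorem~\ref{thm:lower}).

\begin{table}[h]
\centering
\caption{Order of $r/\sigma$ for a certificate of the form~\eqref{eq:gauss}, up to constants.}
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Original model}&\textbf{Divergence}&$r/\sigma$\\
\midrule
Gaussian input noise~\cite{pinot}&any&all orders&$\sqrt d$\\
Exponential mechanism~\cite{mt,asi}&deterministic&all orders&$\log K$\\
Theorem~\ref{thm:kl}&any&order $1$&$\sqrt{\log K}$\\
Theorem~\ref{thm:faithful}&deterministic&order $\lambda$&$\sqrt{\lambda\log K}$\\
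Lower bound (Theorem~\ref{thm:lower})&deterministic&any order&$\sqrt{\min(d,\log K)}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Outline of the paper:} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:main} states the upper bounds. It also shows when predictions on the data can be kept exactly (Theorem~\ref{thm:ext}). Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the supplementary material.

\section{Related works}\label{sec:related}

\textbf{Noise injection:} Certificates from additive noise were developed in~\cite{lecuyer,pinot,cohen} and extended to structured outputs in~\cite{center}. The shrinking of decision regions under Gaussian noise is studied in~\cite{hidden}. The known limits on additive noise~\cite{blum,shapes,wei} concern guarantees that hold for every downstream model at once. They do not apply here, because our noise is adapted to the model. Letting an isotropic Gaussian variance depend on the input brings its own curse of dimensionality~\cite{sukenik}.

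\noindent\textbf{Stable selection:} The exponential mechanism~\cite{mt}, applied to the distances to the decision regions as in~\cite{asi}, gives $r=O(\sigma\log K)$ in any norm. To our knowledge this was the best dimension-free bound for a general deterministic model, also in the Euclidean norm. The factor $\log K$ is optimal for general low-sensitivity scores~\cite{su,epasto}, and adaptive Gaussian queries nearly attain it~\cite{lm}. The rate $\sqrt{\log K}$ is classical when the scores are linear, since Gaussian input noise then achieves it. For total variation it is also known for random partitions of $K$ points of Euclidean space, by~\cite{charikar} and dimension reduction. Our results allow $K$ arbitrary regions.

\noindent\textbf{Tools:} The proof of Theorem~\ref{thm:kl} uses the stability of strongly convex minimization~\cite{moreau,nesterov}, with a barycentric cost of the kind found in weak optimal transport~\cite{gozlan}. Convexification is used in a related way for dimension-free $C^{1,1}$ extension in~\cite{azagra}. We smooth distance functions by the method of Lasry and Lions~\cite{ll}. Linearizing around a posterior is a familiar idea in nonlinear filtering~\cite{plf}. Theorem~\ref{thm:ext} follows the scheme of Kirszbraun and Minty~\cite{kirszbraun,minty}. The maximum divergence was known to admit extensions, with a factor $2$, on any metric space~\cite{borgs}.

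\section{Definitions of robustness, risk and faithfulness}\label{sec:def}

Inputs lie in $\R^d$, with the Euclidean norm unless stated otherwise. Outputs lie in $[K]=\{1,\dots,K\}$, with $K\ge2$. A \emph{probabilistic mapping} is a map $\M$ from $\R^d$ to the set $\mathcal P([K])$ of laws on $[K]$. A deterministic model $h:\R^d\to[K]$ is a special case. We write $H$ for the Shannon entropy, $d_{TV}$ for total variation, and
\[
d_{R,\lambda}(P,Q)=\frac1{\lambda-1}\log\E_P\Big[\Big(\frac{dP}{dQ}\Big)^{\lambda-1}\Big],\qquad
d_J(P,Q)=d_{KL}(P,Q)+d_{KL}(Q,P).
\]
The R\'enyi divergence $d_{R,\lambda}$ is non-decreasing in $\lambda$, and $d_{R,1}=d_{KL}$. Pinsker's inequality gives $4d_{TV}^2\le d_J$.

\begin{definition}[Robustness~\cite{pinot}]
For a divergence $D$, the mapping $\M$ is $D$-$(\alpha,\epsilon)$ robust if $D(\M(x),\M(x'))\le\epsilon$ whenever $\norm{x-x'}\le\alpha$.
\end{definition}

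A \emph{task} consists of a distribution $\mathcal D$ on $\R^d\times\mathcal Y$ and a loss $\ell:[K]\times\mathcal Y\to[0,1]$. The adversarial risk is
\[
\Risk_\alpha(\M)=\E_{(x,y)\sim\mathcal D}\Big[\sup_{\norm\tau\le\alpha}\E_{k\sim\M(x+\tau)}\,\ell(k,y)\Big],\qquad \Risk=\Risk_0,
\]
with an outer expectation if the supremum is not measurable.

\begin{definition}[Faithfulness]
The mapping $\M$ is $(r,\delta)$-faithful to $\M_0$ if, for every $x$ and every $f:[K]\to[0,1]$,
\[
\E_{k\sim\M(x)}f(k)\le\sup_{\norm{u-x}\le r}\E_{k\sim\M_0(u)}f(k)+\delta .
\]
\end{definition}

For a deterministic model $h$, this says that with probability at least $1-\delta$ the output of $\M$ at $x$ is a value taken by $h$ within distance $r$ of $x$.

\begin{lemma}\label{lem:risk}
$\M$ is $(r,\delta)$-faithful to $\M_0$ if and only if $\Risk_\alpha(\M)\le\Risk_{\alpha+r}(\M_0)+\delta$ for every task and every $\alpha\ge0$.
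\end{lemma}
\begin{proof}
For one direction, apply the definition at $x+\tau$ with $f=\ell(\cdot,y)$. For the other, take $\alpha=0$ and a point mass $\mathcal D$.
\end{proof}

Gaussian input noise is faithful with $r=\sigma(\sqrt d+\sqrt{2\log(1/\delta)})$. The indicator of a ball of radius $\sigma\sqrt d/2$ shows that it needs the factor $\sqrt d$ even when $K=2$. For a deterministic model with regions $S_k=h^{-1}(k)$, the exponential mechanism draws $k$ with probability proportional to $e^{-\dist(x,S_k)/(2\sigma)}$. It satisfies~\eqref{eq:gauss} by~\cite{bs}, and it is faithful with $r=2\sigma\log(K/\delta)$.

\section{Defense mechanisms with dimension-free noise}\label{sec:main}

\subsection{Kullback--Leibler robustness for every model}

Let $\M_0$ be any probabilistic mapping, and let $\Gamma\subset\R^d\times\mathcal P([K])$ be the closure of its graph. A \emph{noise injection} for $\M_0$ assigns to each $x$ a random point $(x+N,Q)$ of $\Gamma$ and draws the output from $Q$. It defines the mapping $\M(x)=\E Q$. When $\M_0$ is continuous this is simply $\M(x)=\E\,\M_0(x+N)$, where the law of $N$ depends on $x$. The closure only serves to break ties at discontinuities.

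\begin{theorem}[Information bounds the noise]\label{thm:kl}
Let $\sigma>0$ and let $\nu\in\mathcal P([K])$ have full support. Every probabilistic mapping $\M_0$ admits a noise injection such that, for all $x,x'$,
\[
d_J(\M(x),\M(x'))\le\frac{\norm{x-x'}^2}{\sigma^2},\qquad
\E\norm N^2\le2\sigma^2\,d_{KL}(\M_0(x),\nu),
\]
where $N$ is the noise at $x$. If $\nu$ is uniform, then $\E\norm N^2\le2\sigma^2\log K$ and, for all $r>0$,
\[
\PP(\norm N\ge r)\le eK\exp\Big(-\frac{r^2}{6\sigma^2}\Big).
\]
In that case $\M$ is $\big(\sigma\sqrt{6\log(eK/\delta)},\delta\big)$-faithful to $\M_0$ for every $\delta\in(0,1)$.
\end{theorem}

The bound on $d_J$ is exactly the one given by Gaussian noise, whose mean squared norm is $\sigma^2d$. So the dimension is replaced by $2\log K$ at no cost in this certificate. If $\nu$ is the output law of $\M_0$ on the data, the dimension is replaced, on average over the data, by twice the mutual information between input and output.

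The noise at $x$ is a solution of the convex problem
\begin{equation}\label{eq:program}
\text{minimize}\quad \E\norm N^2+\norm{\E N}^2+2\sigma^2d_{KL}(\E Q,\nu).
\end{equation}
The input interacts with the law of $x+N$ only through its mean, and the middle term is strongly convex in that mean. This is why $d$ does not appear.

\subsection{R\'enyi robustness through centroid noise injection}

Orders above $1$ require exponential moments of the likelihood ratio, which the convexity argument does not supply. We use a different mechanism. Let $g_1,\dots,g_K:\R^d\to\R$ be differentiable scores. Given \emph{anchors} $a=(a_1,\dots,a_K)\in(\R^d)^K$, replace each score by its tangent at its own anchor:
\[
T_k(z)=g_k(a_k)+\ip{\nabla g_k(a_k)}{z-a_k},\qquad \Lambda(z)=\log\sum_{j}e^{T_j(z)}.
\]
Let $P_{x,a}$ be the law of the pair $(k,Z)$, where $Z\sim\mathcal N(x,\sigma^2I)$ and then $k$ is drawn with probability $e^{T_k(Z)-\Lambda(Z)}$.

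\begin{definition}[Centroid noise injection]
The \emph{centroids} of $P_{x,a}$ are the points $\E[Z\mid k]$. The anchors are \emph{centered at $x$} if $a_k=\E[Z\mid k]$ for every $k$. Centroid noise injection is the mapping for which $\M(x)$ is the law of $k$ under $P_{x,a}$, with anchors centered at $x$.
\end{definition}

\begin{proposition}[The anchors exist]\label{prop:exist}
Suppose that every $\nabla g_k$ is $\frac1{18\sigma^2}$-Lipschitz. Then each $x$ has exactly one family of centered anchors. Starting from $a_k=x$ and repeatedly replacing the anchors by the centroids converges to it at a geometric rate.
\end{proposition}

\begin{theorem}[Centroid noise is R\'enyi-robust]\label{thm:renyi}
Let $\lambda\ge2$ and suppose that every $\nabla g_k$ is $\frac1{9\lambda\sigma^2}$-Lipschitz. If $a$ is centered at $x$ and $a'$ is centered at $x'$, then
\[
d_{R,\lambda}(P_{x,a},P_{x',a'})\le\frac{3\lambda\norm{x-x'}^2}{2\sigma^2}.
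\]
By data processing, the same bound holds for $d_{R,\lambda}(\M(x),\M(x'))$.
\end{theorem}

This is~\eqref{eq:gauss} up to a factor $3$, and smaller orders follow by monotonicity. The idea is as follows. A tangent sees the noise along one direction only, so the length $\sigma\sqrt d$ is harmless. The danger is that the tangents move with $x$ and so leak information about it. Given the output $k$, the noise is biased, and anchoring at the centroid cancels that bias. The leak is then bounded by the motion of the anchors. In turn, the anchors are conditional means of strongly log-concave laws, so their motion is bounded by the divergence itself. Combining the two inequalities gives the theorem.

\subsection{Bound on the risk under attack}

We now apply the mechanism to smoothed squared distances to the decision regions of a model. The model needs no regularity.

\begin{theorem}[Every deterministic model has a faithful robust version]\label{thm:faithful}
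Let $h:\R^d\to[K]$ be any function, with regions $S_k=h^{-1}(k)$. Let $\lambda\ge2$ and $\sigma>0$. There is a centroid noise injection $\M$ such that, for all $x,x'$ and $k$:
\begin{enumerate}
\item[(i)] $d_{R,\lambda}(\M(x),\M(x'))\le3\lambda\norm{x-x'}^2/(2\sigma^2)$;
\item[(ii)] $\E_{j\sim\M(x)}\dist(x,S_j)^2\le38\lambda\sigma^2H(\M(x))$;
\item[(iii)] $\M(x)(k)\le K\exp\big(-\dist(x,S_k)^2/(38\lambda\sigma^2)\big)$.
\end{enumerate}
Consequently, for every task, every $\alpha\ge0$ and every $\delta\in(0,1)$,
\[\Risk_\alpha(\M)\le\Risk_{\alpha+r}(h)+\delta,\qquad r=\sigma\sqrt{38\lambda\log(K^2/\delta)}.
\]
\end{theorem}

For the zero-one loss alone, a risk bound of this order has an easy proof. Add Gaussian noise to the features $\dist(x,\R^d\setminus S_k)$, at most one of which is nonzero, and return the largest. Near a decision boundary, however, that mapping returns an essentially arbitrary output. For structured predictions almost every input may lie near a boundary, and the loss depends on which wrong output is returned. Theorem~\ref{thm:faithful} controls the output at all of these points.

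\begin{corollary}[Euclidean selection]\label{cor:select}
Let $f_1,\dots,f_K:\R^d\to\R$ be $1$-Lipschitz. There is a mapping satisfying (i) such that, for every $x$,
\[
\max_jf_j(x)-\E_{k\sim\M(x)}f_k(x)\le13\,\sigma\sqrt{\lambda\log K}.
\]
\end{corollary}
\begin{proof}
Let $h(u)$ maximize $f_k(u)$. Then $\max_jf_j(x)-f_k(x)\le2\dist(x,S_k)$. Apply (ii) and the Cauchy--Schwarz inequality.
\end{proof}

If $x$ is a statistic of a data set with bounded $\ell_2$ sensitivity, this is a R\'enyi differentially private selection rule. At a fixed order, arbitrary Lipschitz scores therefore cost no more than linear ones, up to a constant.

\subsection{Keeping the predictions on the data exactly}

One may instead prescribe the predictions on a data set and allow no change there. This is possible exactly when the certificate holds between pairs of data points. Put $\Delta_1=d_J$ and, for $\lambda>1$,
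\[
\Delta_\lambda(p,q)=\frac{e^{(\lambda-1)d_{R,\lambda}(p,q)}+e^{(\lambda-1)d_{R,\lambda}(q,p)}-2}{\lambda(\lambda-1)},
\qquad\text{so that}\quad d_{R,\lambda}\le\lambda\Delta_\lambda .
\]

\begin{theorem}[Lossless extension]\label{thm:ext}
Let $\lambda\ge1$ and $S\subset\R^d$. Let $\M:S\to\mathcal P([K])$ satisfy $\Delta_\lambda(\M(x),\M(x'))\le\norm{x-x'}^2/\sigma^2$ for all $x,x'\in S$. Then $\M$ extends to $\R^d$ with the same inequality.
\end{theorem}

So the least empirical risk on $n$ examples, over all mappings with this global certificate, is exactly the value of a convex program with $nK$ variables and one constraint per pair of examples.

\section{Optimality of the bounds}\label{sec:lower}

The following statements hold for all robust mappings, whether or not they come from noise injection.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] \emph{The rate.} Let $n=\min(d,\lfloor\log_2K\rfloor)$ and $0<\epsilon\le1/2$. There are a deterministic model $h$ and a task with $\Risk_r(h)=0$ for $r=\alpha\sqrt n/(24\epsilon)$, on which every $d_{TV}$-$(\alpha,\epsilon)$ robust mapping has $\Risk\ge1/7$.
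\item[(b)] \emph{The norm.} Use the $\ell_\infty$ norm. There is an absolute $c>0$ with the following property. For even $K\ge144$, $d\ge K$ and $0<\epsilon\le c$, there are a deterministic model $h$ and a task with $\Risk_r(h)=0$ for $r=c\alpha(\log K)/\epsilon$, on which every $d_{TV}$-$(\alpha,\epsilon)$ robust mapping has $\Risk\ge1/2$.
\item[(c)] \emph{The order.} Fix $\lambda>1$ and $\epsilon>0$, and let $d\ge K\to\infty$. There are a probabilistic mapping $\M_0$ and a task with $\Risk_r(\M_0)=o(1)$ for $r=\alpha K^{(\lambda-1)/(6\lambda)}$, on which every $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust mapping has $\Risk=1-o(1)$.
\end{enumerate}
\end{theorem}

By Pinsker's inequality, $d_{R,\lambda}$-$(\alpha,\epsilon)$ robustness implies $d_{TV}$-$(\alpha,\sqrt{\epsilon/2})$ robustness. Fix $\lambda\ge1$ and $0<\delta<1/7$, and let $\epsilon\le1/2$. Combine (a), Lemma~\ref{lem:risk}, Theorem~\ref{thm:faithful} and ordinary Gaussian noise. The least $r$ for which every deterministic model has an $(r,\delta)$-faithful, $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust version is then
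\[
r=\Theta_{\lambda,\delta}\Big(\alpha\sqrt{\min(d,\log K)/\epsilon}\Big).
\]
Theorem~\ref{thm:kl} extends this to randomized models when $\lambda=1$, and (c) shows that it extends for no larger order. This bears on the choice of divergence discussed in~\cite{pinot}. Among R\'enyi divergences, Kullback--Leibler is the strongest that can be imposed on every defense at a price polylogarithmic in $K$.

\section{Conclusion and future works}\label{sec:conclusion}

For Euclidean attacks, the price of robustness through randomization is the square root of the number of output bits, or of the input dimension if that is smaller. These results describe what is achievable and are not efficient algorithms for general networks. Problem~\eqref{eq:program} and the distances to decision regions both require a global search. Centroid noise needs only values and gradients when smooth scores are given, but we have not analyzed Monte Carlo estimates of the centroids, and we report no experiments. We also do not know whether the factor $\sqrt\lambda$ in Theorem~\ref{thm:faithful} is necessary, or whether one mapping can attain the rate $\sqrt{\log K}$ at all orders at once.

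\begin{thebibliography}{99}\small
\bibitem{asi} H.~Asi and J.~C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{azagra} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.
\bibitem{blum} A.~Blum, T.~Dick, N.~Manoj, and H.~Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 21, 2020.
\bibitem{borgs} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
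\bibitem{charikar} M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin. Approximating a finite metric by a small number of tree metrics. In \emph{FOCS}, 1998.
\bibitem{cohen} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.
\bibitem{epasto} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. In \emph{NeurIPS}, 2020.
\bibitem{plf} \'A.~F. Garc\'ia-Fern\'andez, L.~Svensson, M.~R. Morelande, and S.~S\"arkk\"a. Posterior linearization filter: principles and implementation using sigma points. \emph{IEEE Trans. Signal Process.}, 63, 2015.
\bibitem{gozlan} N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273, 2017.
\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. AMS}, 43, 2006.
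\bibitem{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.
\bibitem{center} A.~Kumar and T.~Goldstein. Center smoothing: certified robustness for networks with structured outputs. In \emph{NeurIPS}, 2021.
\bibitem{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{lecuyer} M.~Lecuyer, V.~Atlidakis, R.~Geambasu, D.~Hsu, and S.~Jana. Certified robustness to adversarial examples with differential privacy. In \emph{IEEE S\&P}, 2019.
\bibitem{lm} E.~Leeman and P.~Manurangsi. Nearly-optimal private selection via Gaussian mechanism. In \emph{FORC}, 2026. arXiv:2511.06871.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{minty} G.~J. Minty. On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bull. AMS}, 76, 1970.
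\bibitem{hidden} J.~Mohapatra, C.-Y. Ko, L.~Weng, P.-Y. Chen, S.~Liu, and L.~Daniel. Hidden cost of randomized smoothing. In \emph{AISTATS}, 2021.
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93, 1965.
\bibitem{nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
\bibitem{pinot} R.~Pinot, L.~Meunier, A.~Araujo, H.~Kashima, F.~Yger, C.~Gouy-Pailler, and J.~Atif. Theoretical evidence for adversarial robustness through randomization. In \emph{NeurIPS}, 2019. arXiv:1902.01148.
\bibitem{su} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.
\bibitem{sukenik} P.~S\'uken\'ik, A.~Kuvshinov, and S.~G\"unnemann. Intriguing properties of input-dependent randomized smoothing. In \emph{ICML}, 2022.
\bibitem{wei} Y.~Wei, A.~Bienstock, and A.~Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
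\bibitem{shapes} G.~Yang, T.~Duan, J.~E. Hu, H.~Salman, I.~Razenshteyn, and J.~Li. Randomized smoothing of all shapes and sizes. In \emph{ICML}, 2020.
\end{thebibliography}

\newpage
\appendix
\part*{Supplementary Material}

\section{Notations and standard facts}

\textbf{Strong log-concavity:} Let $P$ have density $e^{-V}$ on $\R^d$, with $V$ of class $C^2$ and $\nabla^2V\succeq I$, and let $c$ be its mean. The Brascamp--Lieb inequality~\cite{bl} states that the covariance of $P$ is at most $I$. Every exponential tilt of $P$ satisfies the same hypothesis, so the Hessian of the log-Laplace transform of $P$ is at most $I$. Hence
\begin{equation}\label{eq:subg}
\E_Pe^{\ip v{Z-c}}\le e^{\norm v^2/2}\qquad(v\in\R^d).
\end{equation}
Let $R$ be any law with mean $c'$. The inequality $\E_Rf\le d_{KL}(R,P)+\log\E_Pe^f$, applied to $f(z)=\ip{c'-c}{z-c}$, gives
\begin{equation}\label{eq:transport}
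\tfrac12\norm{c-c'}^2\le d_{KL}(R,P).
\end{equation}

\noindent\textbf{Moreau envelope~\cite{moreau}:} For a convex $\phi:\R^d\to\R$, the function $e_\phi(v)=\min_u\{\phi(u)+\frac12\norm{u-v}^2\}$ is differentiable. Its gradient is $v-\prox_\phi(v)$, where $\prox_\phi(v)$ is the minimizer. The map $2\prox_\phi-\mathrm{Id}$ is $1$-Lipschitz.

\noindent\textbf{Taylor's bound:} If $\nabla g$ is $\eta$-Lipschitz, then $|g(z)-g(a)-\ip{\nabla g(a)}{z-a}|\le\frac\eta2\norm{z-a}^2$.

\section{Main proofs}

After rescaling the input, we may take $\sigma=1$ in the proofs of Theorems~\ref{thm:kl}--\ref{thm:ext} and Proposition~\ref{prop:exist}.

\subsection{Proof of Theorem~\ref{thm:kl}}

Let $\rho$ be the law of a point $(U,Q)\in\Gamma$ with $\E\norm U^2<\infty$. Write $m=\E U$ and $p=\E Q$, and set
\[
F_x(\rho)=\E\norm{U-x}^2+\norm{m-x}^2+2d_{KL}(p,\nu).
\]
A minimizing sequence has bounded second moments, so a subsequence converges weakly to a law on the closed set $\Gamma$. Along this subsequence $m$ and $p$ converge, by uniform integrability. The second moment is lower semicontinuous and $d_{KL}(\cdot,\nu)$ is continuous. So a minimizer $\rho$ exists. We choose one for each $x$, and put $N=U-x$ and $\M(x)=p$.

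Let $\rho'$ be another admissible law, with means $m'$ and $p'$. For $s\in(0,1)$ put $\rho_s=(1-s)\rho+s\rho'$ and $p_s=(1-s)p+sp'$. Then
\[
F_x(\rho_s)=(1-s)F_x(\rho)+sF_x(\rho')-s(1-s)\norm{m-m'}^2-2(1-s)d_{KL}(p,p_s)-2s\,d_{KL}(p',p_s).
\]
Use $F_x(\rho_s)\ge F_x(\rho)$ and $d_{KL}(p,p_s)\ge0$, divide by $s$ and let $s\to0$. Lower semicontinuity of $d_{KL}$ gives
\begin{equation}\label{eq:strong}
F_x(\rho')-F_x(\rho)\ge\norm{m-m'}^2+2d_{KL}(p',p).
\end{equation}

\paragraph{Robustness.} Let $\rho'$ be the minimizer at $x'$. Add~\eqref{eq:strong} to the same inequality with the roles exchanged. The only term of $F_x(\rho)$ that involves both $x$ and $\rho$ is $-4\ip mx$. Therefore
\[
2d_J(p,p')\le4\ip{m-m'}{x-x'}-2\norm{m-m'}^2\le2\norm{x-x'}^2 .
\]

\paragraph{Second moment.} Let $b=\norm{m-x}$. Taking for $\rho'$ the point mass at $(x,\M_0(x))$ in~\eqref{eq:strong} gives
\[
\E\norm N^2+2b^2\le2d_{KL}(\M_0(x),\nu).
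\]
From now on $\nu$ is uniform. The right side is then at most $2\log K$. Since $b^2\le\E\norm N^2$, we also have $3b^2\le2\log K$.

\paragraph{Tail.} Let $E$ be the event $\norm N\ge r$, and suppose that it has probability $q>0$. Obtain $\rho'$ by replacing $(U,Q)$ with $(x,\M_0(x))$ on $E$. Then $m'-m=-\E[N;E]$, and~\eqref{eq:strong} implies
\[
-\E[\norm N^2;E]+2\ip{m-x}{m'-m}+2\big(H(p)-H(p')\big)\ge0 .
\]
For some laws $p_0,p_1$ we have $p=(1-q)p_0+qp_1$ and $p'=(1-q)p_0+q\M_0(x)$. The binary entropy of $q$ is at most $q\log(e/q)$. With $B=\log(eK/q)$, this gives $H(p)\le(1-q)H(p_0)+qB$. By concavity, $H(p')\ge(1-q)H(p_0)$. Thus
\[
\E\big[\norm N^2-2b\norm N;E\big]\le2qB .
\]
So some $u\ge r$ satisfies $u^2-2bu\le2B$. As $b^2\le2B/3$, we obtain $r\le b+\sqrt{b^2+2B}\le\sqrt{6B}$, which is the tail bound.

Outside $E$, the law $Q$ is a limit of laws $\M_0(u)$ with $\norm{u-x}<r$. Faithfulness follows. \qed

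\subsection{Proof of Theorem~\ref{thm:renyi}}

Suppose that every $\nabla g_k$ is $\eta$-Lipschitz. Let $P=P_{x,a}$ and $P'=P_{x',a'}$, for the moment with arbitrary anchors. Let $\pi_k>0$ be the probability of the output $k$ under $P$. Let $P_k$ be the law of $Z$ given $k$, and let $c_k$ be its mean. Primes denote the same objects for $P'$. Writing $\gamma_x=\mathcal N(x,I)$, we have
\begin{equation}\label{eq:cond}
\log\frac{dP_k}{d\gamma_x}(z)=T_k(z)-\Lambda(z)-\log\pi_k .
\end{equation}
Since $T_k$ is affine and $\Lambda$ is smooth and convex, \eqref{eq:subg} and~\eqref{eq:transport} apply to every $P_k$ and every $P'_k$. The log-likelihood ratio is
\begin{equation}\label{eq:llr}
L=\log\frac{dP}{dP'}(k,Z)=L_0(Z)+\xi_k(Z)-\zeta(Z),
\end{equation}
where $L_0=\log(d\gamma_x/d\gamma_{x'})$, $\xi_k=T_k-T'_k$ and $\zeta=\Lambda-\Lambda'$. It grows at most linearly in $\norm Z$, so all R\'enyi divergences of finite order between $P$ and $P'$ are finite.

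\begin{lemma}[The divergence controls the centroids]\label{lem:centroid}
$\displaystyle\log\sum_k\pi_ke^{\norm{c_k-c'_k}^2/4}\le\tfrac12\,d_{R,2}(P,P')$.
\end{lemma}
\begin{proof}
By~\eqref{eq:transport},
\[
\tfrac12\norm{c_k-c_k'}^2\le d_{KL}(P_k,P'_k)=\E_P[L\mid k]+\log(\pi'_k/\pi_k).
\]
The inequalities of Cauchy--Schwarz and Jensen now give
\[
\sum_k\pi_ke^{\norm{c_k-c'_k}^2/4}\le\sum_k\sqrt{\pi_ke^{\E_P[L\mid k]}}\,\sqrt{\pi'_k}\le\big(\E_Pe^L\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}[The anchors control the likelihood ratio]\label{lem:anchor}
Suppose that $c_k\in\{a_k,a'_k\}$ for every $k$, and put $\Psi=\log\sum_k\pi_ke^{\norm{a_k-a'_k}^2/4}$. If $1\le|\theta|\le1/(3\eta)$, then
\[
\E_Pe^{\theta\zeta(Z)}\le\E_Pe^{\theta\xi_k(Z)}\le e^\Psi .
\]
\end{lemma}
\begin{proof}
Let $D_k=\norm{a_k-a_k'}$. The function $\xi_k$ is affine, with a slope of norm at most $\eta D_k$. At $c_k$, one of the two tangents equals $g_k$, so Taylor's bound gives $|\xi_k(c_k)|\le\eta D_k^2/2$. By~\eqref{eq:subg},
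\[
\E_P[e^{\theta\xi_k(Z)}\mid k]\le\exp\Big(\frac{|\theta|\eta+\theta^2\eta^2}2D_k^2\Big)\le e^{2D_k^2/9}\le e^{D_k^2/4}.
\]
Averaging over $k$ proves the second inequality. For the first, note that
\[
e^{-\zeta(Z)}=\sum_je^{T_j(Z)-\Lambda(Z)}e^{-\xi_j(Z)}=\E_P[e^{-\xi_k(Z)}\mid Z].
\]
The function $u\mapsto u^{-\theta}$ is convex on $(0,\infty)$ when $|\theta|\ge1$. Conditional Jensen concludes the proof.
\end{proof}

Now let $\eta=1/(9\lambda)$, let both families of anchors be centered, and put $t=\norm{x-x'}$. Then $c_k=a_k$ and $c'_k=a'_k$, so Lemma~\ref{lem:centroid} gives $\Psi\le\frac12d_{R,2}(P,P')$. Under $P$ the law of $Z$ is $\gamma_x$, so $\E_Pe^{\theta L_0}=e^{\theta(\theta+1)t^2/2}$.

For $1\le\kappa\le\lambda-1$, apply H\"older's inequality to the three terms of~\eqref{eq:llr}, and then Lemma~\ref{lem:anchor} with $\theta=\pm3\kappa$:
\begin{align*}
\kappa\,d_{R,\kappa+1}(P,P')=\log\E_Pe^{\kappa L}
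&\le\tfrac13\big(\log\E_Pe^{3\kappa L_0}+\log\E_Pe^{3\kappa\xi_k}+\log\E_Pe^{-3\kappa\zeta}\big)\\
&\le\tfrac12\kappa(3\kappa+1)t^2+\tfrac13d_{R,2}(P,P').
\end{align*}
Since $d_{R,2}(P,P')$ is finite, the case $\kappa=1$ yields $d_{R,2}(P,P')\le3t^2$. The case $\kappa=\lambda-1$ then yields
\[
d_{R,\lambda}(P,P')\le\frac{3\lambda-2}2\,t^2+\frac{t^2}{\lambda-1}\le\frac{3\lambda}2\,t^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}

Here $\eta=1/18$. Let $a^{(0)}_k=x$ and $P^{(n)}=P_{x,a^{(n)}}$, and let $a^{(n+1)}$ be the centroids of $P^{(n)}$.

Gaussian integration by parts in~\eqref{eq:cond} gives $c_k-x=\E[\nabla T_k-\nabla\Lambda(Z)\mid k]$. Since $\nabla\Lambda$ is a convex combination of the slopes $\nabla T_j$,
\[
\max_k\norm{a_k^{(n+1)}-x}\le2\Big(G+\eta\max_k\norm{a_k^{(n)}-x}\Big),\qquad G=\max_k\norm{\nabla g_k(x)}.
\]
By induction, all anchors stay within distance $4G$ of $x$. The probabilities $\pi_k$ and the centroids are continuous in the anchors, by dominated convergence. Hence the numbers $\pi_k^{(n)}$ are bounded below by some $\pi_*>0$.

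Put $\Psi_n=\log\sum_k\pi^{(n)}_k\exp\big(\norm{a_k^{(n+1)}-a_k^{(n)}}^2/4\big)$. Apply Lemma~\ref{lem:anchor} to $P=P^{(n)}$ and $P'=P^{(n+1)}$, with $\theta=\pm4$. Here $c_k=a'_k$ and $L_0=0$, so
\[
d_{R,2}(P^{(n+1)},P^{(n)})=\log\E_Pe^{-2\xi_k+2\zeta}\le\tfrac12\big(\log\E_Pe^{-4\xi_k}+\log\E_Pe^{4\zeta}\big)\le\Psi_n .
\]
Lemma~\ref{lem:centroid}, applied to the pair $(P^{(n+1)},P^{(n)})$, now gives $\Psi_{n+1}\le\Psi_n/2$. Since $\pi_*\norm{a_k^{(n+1)}-a_k^{(n)}}^2/4\le e^{\Psi_n}-1$, the anchors converge geometrically. By continuity, the limit is centered.

Finally, let $a$ and $a'$ both be centered at $x$. Theorem~\ref{thm:renyi} with $\lambda=2$ gives $P_{x,a}=P_{x,a'}$. These laws have the same centroids, so $a=a'$. \qed

\subsection{Proof of Theorem~\ref{thm:faithful}}

The first step is an instance of the Lasry--Lions regularization~\cite{ll}.

\begin{lemma}\label{lem:ll}
For every nonempty $S\subset\R^d$ there is a function $\psi$ with $2$-Lipschitz gradient such that $\frac12\dist(x,S)^2\le\psi(x)\le\dist(x,S)^2$ for all $x$.
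\end{lemma}
\begin{proof}
Let $\psi(x)=\sup_u\{\frac12\dist(u,S)^2-\norm{u-x}^2\}$. The choice $u=x$ gives the lower bound. The upper bound follows from $\sup_{s\ge0}\{\frac12(D+s)^2-s^2\}=D^2$, with $D=\dist(x,S)$.

The function $\phi(u)=\frac12\norm u^2-\frac12\dist(u,S)^2=\sup_{v\in S}\{\ip uv-\frac12\norm v^2\}$ is finite and convex. Expanding the squares gives $\psi(x)=\norm x^2-e_\phi(2x)$. Thus $\nabla\psi(x)=(2\prox_\phi-\mathrm{Id})(2x)$, which is $2$-Lipschitz.
\end{proof}

Outputs that $h$ never takes are discarded and receive probability zero. For the others, let $\psi_k$ be given by Lemma~\ref{lem:ll} for $S_k$. Put $\eta=1/(9\lambda)$ and $g_k=-\eta\psi_k/2$. Every $\nabla g_k$ is $\eta$-Lipschitz, so Proposition~\ref{prop:exist} defines $\M$ and Theorem~\ref{thm:renyi} gives (i).

Fix $x$ and its centered anchors. Write $\pi=\M(x)$, $s_k=\norm{a_k-x}$ and $r_k=\dist(x,S_k)$. Then
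\begin{equation}\label{eq:score}
g_k(a_k)-\frac{s_k^2}4\le-\frac\eta4(r_k-s_k)_+^2-\frac{s_k^2}4\le-\frac{\eta\,r_k^2}{4(1+\eta)}\le-\frac{r_k^2}{38\lambda}.
\end{equation}
The law $P_k$ has mean $a_k$, so $\E[T_k(Z)\mid k]=g_k(a_k)$. Both $P_k$ and $\gamma_x$ are strongly log-concave. We use~\eqref{eq:cond} and apply~\eqref{eq:transport} in both directions. With $\bar\Lambda=\E_{\gamma_x}\Lambda$, this gives
\begin{align}
\tfrac12s_k^2&\le d_{KL}(P_k,\gamma_x)=g_k(a_k)-\E[\Lambda(Z)\mid k]-\log\pi_k,\label{eq:one}\\
\tfrac12s_k^2&\le d_{KL}(\gamma_x,P_k)=\bar\Lambda-T_k(x)+\log\pi_k.\label{eq:two}
\end{align}

\paragraph{Proof of (ii).} Let $j=h(x)$. Then $g_j(x)=0$, so Taylor's bound gives $T_j(x)\ge-\eta s_j^2/2$. We bound $\bar\Lambda$ from below by~\eqref{eq:two} for the output $j$. We bound it from above by averaging~\eqref{eq:one} under $\pi$ and using~\eqref{eq:score}. The result is
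\begin{equation}\label{eq:sandwich}
\frac{1-\eta}2s_j^2\le\bar\Lambda\le H(\pi)-\frac1{38\lambda}\sum_k\pi_kr_k^2 .
\end{equation}
The left side is nonnegative, which proves (ii).

\paragraph{Proof of (iii).} Since $\eta\le1/18$, \eqref{eq:sandwich} also gives $s_j^2\le3\log K$. The function $g_j$ attains its maximum at $x$, so $\nabla g_j(x)=0$ and $\norm{\nabla g_j(a_j)}\le\eta s_j$. As $\Lambda\ge T_j$,
\[
\E[\Lambda(Z)\mid k]\ge T_j(a_k)\ge-\frac\eta2s_j^2-\eta s_js_k\ge-\Big(\frac\eta2+\eta^2\Big)s_j^2-\frac{s_k^2}4\ge-\log K-\frac{s_k^2}4 .
\]
Substituting this in~\eqref{eq:one} gives $\log\pi_k\le\log K+g_k(a_k)-s_k^2/4$. Now~\eqref{eq:score} proves (iii).

By (iii), the outputs with $r_k\ge r$ have total probability at most $K^2e^{-r^2/(38\lambda)}=\delta$. Every other output is a value of $h$ within distance $r$ of $x$. So $\M$ is $(r,\delta)$-faithful to $h$, and Lemma~\ref{lem:risk} gives the risk bound. \qed

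\subsection{Proof of Theorem~\ref{thm:ext}}

We may assume that $S$ is nonempty. By Zorn's lemma it suffices to extend $\M$ to one more point $x$. For $u\in S$, the set $\{q:\Delta_\lambda(q,\M(u))\le\norm{x-u}^2\}$ is compact, by lower semicontinuity. So it suffices to satisfy finitely many constraints, at points $x_1,\dots,x_n$ with values $p_1,\dots,p_n$. These values have finite mutual divergences, and hence a common support, to which we restrict.

Let $A(u)=u^\lambda/\lambda$ and $B(u)=u^{1-\lambda}/(1-\lambda)$, with $B=\log$ when $\lambda=1$. Then $A$ is convex and $B$ is concave. Applying them coordinatewise,
\[
\Delta_\lambda(p,q)=\ip{A(p)-A(q)}{B(p)-B(q)} .
\]
For probability weights $w_i$, put $q=\sum_iw_ip_i$, $\bar A=\sum_iw_iA(p_i)$ and $\bar B=\sum_iw_iB(p_i)$. Expanding gives
\[
\sum_iw_i\Delta_\lambda(p_i,q)=\frac12\sum_{i,j}w_iw_j\Delta_\lambda(p_i,p_j)+\ip{\bar A-A(q)}{\bar B-B(q)} .
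\]
By Jensen's inequality, $\bar A\ge A(q)$ and $\bar B\le B(q)$ in every coordinate. The last term is therefore nonpositive, and
\[
\sum_iw_i\Delta_\lambda(p_i,q)\le\frac12\sum_{i,j}w_iw_j\norm{x_i-x_j}^2\le\sum_iw_i\norm{x_i-x}^2 .
\]
The function $(q,w)\mapsto\sum_iw_i\big(\Delta_\lambda(p_i,q)-\norm{x_i-x}^2\big)$ is linear in $w$. It is continuous and convex in $q$ on the convex hull of the $p_i$. We have shown that its minimum over $q$ is nonpositive for every $w$. The minimax theorem gives a single $q$ that satisfies all $n$ constraints. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Unused input coordinates are set to zero in the data and ignored by the models. If $\M$ is $d_{TV}$-$(\alpha,\epsilon)$ robust and $m$ is a positive integer, then $\M$ is $d_{TV}$-$(m\alpha,m\epsilon)$ robust, by subdividing segments.

\paragraph{(a).} Let $w=\alpha\lfloor1/(2\epsilon)\rfloor\ge\alpha/(4\epsilon)$. Read the outputs as vectors of $\{\pm1\}^n$, through any surjection. Let $y$ be uniform on $\{\pm1\}^n$ and let $x=wy/2$. The loss is $1$ if the output differs from $y$ in more than $n/8$ coordinates, and $0$ otherwise. Let $h$ return the signs of the first $n$ coordinates. Changing more than $n/8$ signs requires a perturbation of norm greater than $\frac w2\sqrt{n/8}\ge r$. So $\Risk_r(h)=0$.

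Flipping one coordinate of $y$ moves $x$ by $w$. It therefore changes the output law of a robust mapping by at most $1/2$ in total variation. So each coordinate is predicted wrongly with probability at least $1/4$. Counting wrong coordinates gives $n/4\le n/8+(7n/8)\Risk(\M)$, that is, $\Risk(\M)\ge1/7$.

\paragraph{(b).} We use expander graphs~\cite{hlw}. There is an absolute $C_0\ge1$ such that, for every even $K\ge4$, some connected $3$-regular graph on $[K]$ has the following property. For every map from its vertices to $\ell_1$, the mean distance between the images of two independent uniform vertices is at most $C_0$ times the mean distance across an edge.

Let $\varrho$ be the graph metric. For $\epsilon\le1/(4C_0)$, put $w=\alpha\lfloor1/(4C_0\epsilon)\rfloor\ge\alpha/(8C_0\epsilon)$. The points $x_v=(w\varrho(v,u))_{u\in[K]}$ satisfy $\norm{x_u-x_v}_\infty=w\varrho(u,v)$. Let $B_v$ be the graph ball of radius $\frac12\log_2K$ around $v$. It has at most $3\sqrt K$ vertices.

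The task draws $(x_v,v)$ uniformly, with loss $1$ if the output lies outside $B_v$ and $0$ otherwise. Let $h$ return the index of a nearest $x_u$. Within distance $r$ of $x_v$, it returns a vertex $u$ with $w\varrho(u,v)\le2r$. So $\Risk_r(h)=0$ for $r=\frac w4\log_2K$.

For a robust $\M$, the total variation across an edge is at most $1/(4C_0)$. For independent uniform $u$ and $v$, we get
\[
\frac14\ge\E\,d_{TV}(\M(x_u),\M(x_v))\ge\E\big[\M(x_u)(B_u)-\M(x_v)(B_u)\big]\ge1-\Risk(\M)-\frac3{\sqrt K}.
\]
Hence $\Risk(\M)\ge1/2$.

\paragraph{(c).} Put $\beta=(\lambda-1)/(2\lambda)$ and $s=\lfloor K^\beta\rfloor$. The label is a uniform subset $A\subset[K]$ of size $s$, and the input is $x_A=(\alpha/\sqrt2)\mathbf 1_A$. The loss is $1$ if the output lies outside $A$, and $0$ otherwise. Let $\M_0(x)$ be uniform on the indices of the $s$ largest among the first $K$ coordinates of $x$.

Suppose that, at $x_A+\tau$, exactly $m$ of these indices lie outside $A$. Then there are $m$ disjoint pairs $(i,j)$ with $\tau_j-\tau_i\ge\alpha/\sqrt2$, so $\norm\tau^2\ge m\alpha^2/4$. Hence $\Risk_r(\M_0)\le4r^2/(\alpha^2s)=o(1)$ for $r=\alpha K^{\beta/3}$.

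Let $\M$ be $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust. Draw $i\in A$ and $j\notin A$ uniformly, and let $A'=A\cup\{j\}\setminus\{i\}$. Then $\norm{x_A-x_{A'}}=\alpha$. Keeping one term in the definition of the R\'enyi divergence gives
\[
\M(x_A)(i)\le\big(e^\epsilon\,\M(x_{A'})(i)\big)^{2\beta}.
\]
Given $A'$, the index $i$ is uniform outside $A'$, so $\E\,\M(x_{A'})(i)\le1/(K-s)$. Since $2\beta<1$, Jensen's inequality yields
\[
1-\Risk(\M)=s\,\E\,\M(x_A)(i)\le s\Big(\frac{e^\epsilon}{K-s}\Big)^{2\beta}=o(1).
\]
This completes the proof. \qed

\end{document}
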